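# Sharp Thresholds for Extended Max Search in Interactive Scalar Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can find the largest of $N$ users' utilities by repeatedly applying a common interval quantizer to the users still in contention, paying a weighted sum of rate and delay. For independent uniform utilities on a fixed number $L$ of levels, Boyle, Ren, Walsh and Weber showed that a small family of quantizers, called extended max search, is asymptotically sufficient as $N\to\infty$. We determine the range of validity of this result in their model when $L$ grows with $N$. The family is *exactly* optimal for all rate-delay weights up to the sharp threshold $L\sim(15/\ln 54)N\ln N$. Its worst-case absolute gap to optimality vanishes if and only if $L\le Ne^{o(\sqrt{\ln N})}$, and its worst-case relative gap vanishes if and only if $L\le N^{1+o(1)}$. For i.i.d. utilities with any distribution on a finite alphabet, we also prove exact optimality once $N$ exceeds an explicit bound.

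## I. Introduction

A controller that assigns a resource to the user who values it most must first collect information from the users. Spreading this exchange over several rounds lets most users drop out after saying very little, but each round adds delay. Boyle et al. [1] expressed the best compromise available to homogeneous scalar quantizers as a dynamic program.

That program has exponentially many actions per state, so [1] proposed *extended max search*. In each round, a user reports its exact value if the value is among the top $k$ remaining levels, and otherwise reports only that it is lower. The main result of [1] is that this family is asymptotically sufficient for computing the max of uniform sources, when the support size $L$ is fixed and the number of users $N$ grows. Numerical work there shows that for $N=2$ the family is optimal through $L=34$ and fails at $L=35$. The failure point is reported to increase with $N$, but no growth rate is given.

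We locate the failure point asymptotically, including its constant. We also find where the loss ceases to be negligible. For uniform sources and $N\to\infty$, the results are as follows.

| Guarantee, uniformly over rate-delay weights | Sharp range |
|---|---|
| Zero gap | threshold $L\sim\frac{15}{\ln 54}N\ln N$ |
| Vanishing absolute gap | $L\le Ne^{o(\sqrt{\ln N})}$ |
| Vanishing relative gap | $L\le N^{1+o(1)}$ |

Section II discusses earlier work, and Section III fixes the model. Section IV derives constraints on optimal quantizers. These give exact optimality for explicit finite $N$, including for non-uniform sources (cf. Proposition 1). Section V proves the three thresholds (cf. Theorems 1 and 2), and Section VI lists open questions.

## II. Related Work

### A. Non-interactive communication

Misra et al. [2] developed a high-resolution theory of distributed quantization for computing functions, including the maximum. Ren et al. [3] showed that lossless one-round computation of an extremum saves little rate over forwarding the sources, and they proposed an interactive scheme with one threshold per round.

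### B. Interactive communication

Gao et al. [4] determined the order of the worst-case number of unary queries needed to find an extremum. Ma et al. [5] characterized interactive computation rates for independent sources under block coding, when users overhear one another. Torabi et al. [6] designed scalar quantizers and reduced dynamic programs for extrema in that setting; see also [7]. In [5]–[7] users take turns speaking, which can require less rate than the simultaneous messages studied here.

The closest result is [1, Sec. V-C]. For fixed $L$, it compares a quantizer outside the extended max search family with the family member having the same number of bins, and shows that the cost difference is asymptotically non-negative. We know of no later result that identifies the range of $L$ in which the family is optimal.

Three of our tools are borrowed. Identity (1) is the entropy chain rule, whose single-user form appears in [1]. Step 2 of Lemma 3 adapts the bin permutation argument of [1, Sec. V-C]. The reordering of blocks in Theorem 1 is an interchange argument of the kind used in scheduling [8].

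## III. Problem Model

We use the model of [1] for computing the max. Write $[\ell]=\{1,\dots,\ell\}$ and $(a,b]=\{a+1,\dots,b\}$. The utilities $X_1,\dots,X_N$ are i.i.d. on $[L]$, with $N,L\ge2$, and $M=\max_iX_i$. They are uniform except in Proposition 1(b).

A state consists of the number of active users and an interval containing their values. In each round the controller partitions the interval into at least two subintervals, called bins, and every active user reports its bin. The highest reported bin becomes the new interval, and only its users stay active. Interaction ends when the interval is a singleton. The rate of a round is the sum of the entropies of the reports, given the past.

Let $R$ be the expected total rate in nats and $\tau$ the expected number of rounds. The cost in [1], where rate is measured in bits, is
$$(1-\lambda)\frac{R}{\ln2}+\lambda\tau=\frac{R+\beta\tau}{\beta+\ln 2},\qquad \beta=\frac{\lambda\ln2}{1-\lambda}.$$
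A *policy* chooses a quantizer in each state. Let $C$ be the minimum cost and $J$ the minimum of $R+\beta\tau$. We write $J(i,\ell)$ when starting with $i$ users and $\ell$ levels. Given any history, the active users are i.i.d. on the current interval. Hence, by backward induction, strategies that remember the history cannot beat $J$.

Listing bin sizes from the bottom, the extended max search family is
$$\mathcal L(\ell)=\{(\ell-k,\underbrace{1,\dots,1}_{k}):1\le k<\ell\}.$$
An *$\mathcal L$-policy* uses only these quantizers, and $C_{\mathcal L},J_{\mathcal L}$ are the corresponding minima. The worst-case gaps are
$$\Delta(N,L)=\max_{0\le\lambda\le1}(C_{\mathcal L}-C),\qquad \delta(N,L)=\max_{0\le\lambda\le1}\frac{C_{\mathcal L}-C}{C}.$$
By continuity in $\lambda$, it suffices to treat $0<\beta<\infty$. From now on, "cost" means $R+\beta\tau$.

*Remark.* In [1], bin sizes are assumed to be non-increasing from the bottom. We allow all orders. Our results also hold under that assumption, because the policies we construct to beat $\mathcal L$ satisfy it.

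For a starting state $(N,\ell)$, put
$$\mu=N/\ell,\quad F(y)=(y/\ell)^N,\quad G(y)=(y/\ell)^{N-1},\quad g(y)=G(y)-G(y-1).$$
Thus $F$ is the distribution function of $M$, and $G$ is that of $Y=\max_{i\ge2}X_i$. Let $\phi(x)=x\ln x$, with $\phi(0)=0$, and let $h$ be the binary entropy in nats.

**Lemma 1.** Let $B_i$ be the last bin reported by user $i$. Then
$$R=\sum_i\mathbb E\ln\frac{\ell}{|B_i|}=R_0+\mathbb EZ,\qquad Z=\sum_{i:X_i<M}\ln\frac{M-1}{|B_i|}.\tag{1}$$
Each summand of $Z$ is non-negative, $R_0$ does not depend on the strategy, and $\ln\ell\le R_0\le(1+\mu)\ln(e\ell)$.

*Proof.* An active user's rate in a round is the expected logarithm of the ratio of its old and new interval sizes. These terms telescope. A maximizer ends with $B_i=\{M\}$, and every other user ends with $B_i\subseteq[M-1]$. This gives (1) and the lower bound.

The policy that uses $(y-1,1)$ on each interval $[y]$ has $Z=0$. Therefore
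$$R_0=N\sum_{y=2}^{\ell}F(y)h(1/y)\le\mu\ln(e\ell)\sum_{y=1}^{\ell}G(y)\le(1+\mu)\ln(e\ell).\qquad\blacksquare$$

In particular, $J(i,n)\ge\beta+\ln n$ for $i\ge1$ and $n\ge2$. All strategies below treat the users symmetrically, so $R=N\ln\ell-N\,\mathbb E\ln|B_1|$.

## IV. Structure of the Optimal Solution

Call a bin *coarse* if it has at least two elements and is not the bottom bin. A quantizer belongs to $\mathcal L(\ell)$ exactly when it has no coarse bin.

### A. Splits and cuts

Consider a policy started at $(N,\ell)$ whose first quantizer has bottom bin $[m]$. We modify its first round in two ways.

- A *split* replaces a coarse bin by singletons.
- A *cut at $v$*, where $m<v<\ell$, makes $[v]$ the bottom bin. It breaks any remainder of the bin containing $v$ into singletons and keeps the higher bins. If $M>v$, the policy continues from the resulting state. If $M\le v$, the original policy is replayed from its beginning with all bins intersected with $[v]$, skipping rounds that have become trivial.

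**Lemma 2.** Let $I=(a,b]$ denote a coarse bin, of size $n=b-a$.

(a) Splitting $I$ changes the cost by at most
$$\mu\sum_{y=a+1}^{\ell}g(y)\,\phi(\min\{n,y-1-a\})-\beta\,(F(b)-F(a)).\tag{2}$$
The first term is at most $\mu\phi(n)(1-G(a))$.

(b) If $[v]$ is a union of bins of sizes $n_j$, a cut at $v$ changes the cost by
$$\beta F(v)-\mu(1-G(v))\sum_jn_j\ln(v/n_j).\tag{3}$$

(c) If $a<v<b$, a cut at $v$ changes the cost by at most
$$\beta\,(2F(v)-F(b))+\mu(1-G(v))\,(\phi(a)+\phi(n)-\phi(v)).\tag{4}$$

*Proof.* (a) At least one round is saved when $M\in I$, and the delay is otherwise unchanged. Only non-maximizers in $I$ can have a different final bin. If $X_1\in I$ and $X_1<Y=y$, then the old $B_1$ lies in $I\cap[y-1]$. This set has $\min\{n,y-1-a\}$ elements. Summing over $X_1$ and $y$ gives (2).

(b) When $M\le v$, one round is added and the final bins are unchanged. When $M>v$, the delay is unchanged. The bin $B_1$ is replaced by $[v]$ exactly when $X_1\le v<Y$, which gives (3).

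(c) When $M\le v$, at most one round is added. The final bins are again unchanged, since they lie in $[M]$. When $v<M\le b$, at least one round is saved, and when $M>b$ the delay is unchanged.

The bin $B_1$ can change only if $X_1\le b$ and $Y>v$. That event contributes at most $(1-G(v))(\phi(a)+\phi(n))/\ell$ to the old value of $\mathbb E\ln|B_1|$. It contributes $(1-G(v))\phi(v)/\ell$ to the new value. ∎

These operations already replace the limit in [1] by an exact statement at finite $N$.

**Proposition 1.** We have $\Delta=0$ in each of the following cases.

(a) The sources are uniform and $L\le N/\ln2$.

(b) The sources have any common distribution on $[L]$, $L\ge3$, with smallest mass $p>0$, and $N\ge1+p^{-1}\ln(8p^{-1}\ln L)$.

*Proof.* Suppose an optimal quantizer for $N$ users on $[\ell]$, $\ell\le L$, has a coarse bin $I=(a,b]$.

(a) Cut at $b-1$. Convexity gives $\phi(a)+\phi(b-a)\le\phi(b-1)$. Also $F(b-1)/F(b)<e^{-N/b}\le1/2$. So (4) is negative, a contradiction.

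(b) Let $P$ be the source distribution function conditioned on $[\ell]$. Put $z=(1-p)^{N-1}$, so that $z\le p/(8\ln L)<1/2$. The first equality in (1) holds with $|B_i|/\ell$ replaced by the probability of $B_i$.

If $b=\ell$, cut at $\ell-1$. No final bin shrinks, and the delay changes by at most $2P(\ell-1)^N-1<0$. This is a contradiction.

Now let $b<\ell$. Both $P(b)^{N-1}$ and $(P(a)/P(b))^N$ are at most $z$. Splitting $I$ adds at most $NP(b)\ln L$ to the rate and saves at least $P(b)^N-P(a)^N$ in delay. Optimality therefore gives
$$\beta P(a)^N\le2zNP(b)\ln L.$$

Consider instead making $[b]$ the bottom bin and, if $M\le b$, having every user report its value in the second round. The delay grows by at most $P(a)^N$. The event $M\le b$ adds at most $zNP(b)\ln L$ to the rate. The event $M>b$ reduces the rate by at least
$$N(1-z)P(b)\,h\big(P(a)/P(b)\big)\ge NP(b)\,p/2.$$
The cost changes by at most $NP(b)(3z\ln L-p/2)<0$, again a contradiction. ∎

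### B. Size and location of coarse bins

**Lemma 3.** Let $N\to\infty$ with $L\le N^{1+o(1)}$. For all large $N$, all $\beta>0$ and all $\ell\le L$, every coarse bin $(a,b]$ of an optimal quantizer at $(N,\ell)$ satisfies $b>N$ and $b-a<4b/N$.

*Proof.* The argument for Proposition 1(a) gives $b>N$. Put $n=b-a$ and $t=\lceil b/N\rceil$. Then $t<2b/N$ and $t=N^{o(1)}$.

*Step 1: every coarse bin has $\min\{a,n\}<4b/N$.* Otherwise $a,n\ge2t$. For large $N$,
$$\phi(b-t)-\phi(b-2t)\ge t\ln(b/2)\ge\phi(2t).$$
By convexity, $\phi(a)+\phi(n)\le\phi(2t)+\phi(b-2t)\le\phi(b-t)$. Also $F(b-t)\le F(b)/e$. Hence (4) is negative at $v=b-t$, which is impossible.

*Step 2: a large coarse bin lies far from the top.* Suppose $n\ge4b/N$. Step 1 gives $a<4b/N$. Thus $\ln a=o(\ln N)$ and $n>b(1-4/N)>N-4$.

Replace the bins inside $[b]$ by $[n]$ followed by $a$ singletons, and continue optimally. The first-round rate grows by at most $\mu\phi(a)$. The expected cost-to-go from bins above $b$ is unchanged. From bins inside $[b]$, it is now $F(n)J(N,n)$. Previously it was at least
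$$F(n)J(N,n)+\mu a\,G(n)J(N-1,n).$$
The two terms come from all users lying in $(a,b]$, and from one user lying in $[a]$ with the rest in $(a,b]$. Optimality implies $(\beta+\ln n)G(n)\le\ln a$. Since $G(b)=O(G(n))$,
$$G(b)=o(1),\qquad\beta G(b)=o(\ln N).\tag{5}$$

*Step 3: contradiction.* Each bin $(a',b']$ above $b$ has $a'>N>4b'/N$. By Step 1, or trivially for a singleton, its size is less than $4b'/N$.

Let $v$ be the first upper endpoint of a bin with $v\ge b(1+1/N)$. It exists because $G(b)=o(1)$. We have $v=b(1+O(1/N))$, so $G(v)=O(G(b))=o(1)$ and $v<\ell$. Since (3) is non-negative,
$$\beta G(v)\ge(1-G(v))\frac{N(v-b)}{v}\ln\frac N4\ge(1-o(1))\ln N.$$
This contradicts (5). ∎

**Lemma 4.** Let $N\to\infty$ with $\ell=O(N\ln N)$ and arbitrary $\beta=\beta(N)>0$. Suppose an optimal quantizer at $(N,\ell)$, with bottom bin $[m]$, has a coarse bin. Then
$$\ell=\Theta(N\ln N),\qquad\beta=O(\mu),\qquad\ell-m=O(1).$$

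*Proof.* Let $(a,b]$ be a coarse bin, of size $n$. By Lemma 3, $b>N$ and $n<4b/N$. Since $F(b)-F(a)\ge\mu nG(a)$, Lemma 2(a) gives
$$\beta G(a)\le(1-G(a))\ln n.\tag{6}$$

Put $t=\lfloor\frac12\min\{\ell-a,4b/N\}\rfloor$ and $v=a+t$. Then $t\ge1$ and $n\le2t+1$. Split the bin and then cut at $v$. The cost cannot fall, so
$$\mu(1-G(v))\,t\ln v\le\mu\phi(n)(1-G(a))+\beta F(v).$$
Convexity of $G$ gives $1-G(v)\ge(1-G(a))/2$. Also $F(v)=\mu(v/N)G(v)$ and $G(v)=O(G(a))$. Substituting (6) yields $t\ln v=O((b/N)\ln n)$, and hence
$$\frac{t}{\ln(2t+1)}=O\!\left(\frac{b}{N\ln N}\right).$$
The left side is bounded away from zero and the right side is bounded. So $b=\Theta(N\ln N)$ and $t=O(1)$. As $b/N\to\infty$, the definition of $t$ forces $\ell-a=O(1)$. Thus $\mu\to0$ and $1-G(a)=\Theta(\mu)$, and (6) gives $\beta=O(\mu)$.

Finally, if $a>m$, cut at $a$. By (3) and Lemma 3,
$$\beta\ge\mu(1-G(a))(a-m)\ln(N/4).$$
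Since $\mu\ln N=\Theta(1)$, we obtain $a-m=O(1)$. ∎

## V. Analysis of Extended Max Search

### A. Block costs

An $\mathcal L$-policy partitions $\{2,\dots,\ell\}$ into consecutive *blocks*. It examines one block per round, starting from the top, until it finds $M$. The block $(v-j,v]$ is examined with probability $F(v)$. If $M$ lies in this block, each user ends with either a singleton or the bin $[v-j]$. By (1), the cost of the policy is $R_0$ plus the sum over its blocks of
$$\Gamma(v,j)=\beta F(v)+\mu\sum_{y=v-j+1}^{v}g(y)\,[\phi(y-1)-\phi(v-j)].\tag{7}$$

**Lemma 5.** For all $N,\ell,\beta$,
$$J_{\mathcal L}\le R_0+\beta+2\sqrt{\beta\ln(e\ell)}.\tag{8}$$
Suppose further that $N\to\infty$, $\mu\to0$ and $v=\ell-O(1)$. For fixed $j$,
$$\Gamma(v,j)=(1+o(1))\Big[\beta+\tbinom j2\mu^2\ln\ell\Big],\qquad\frac{\Gamma(v,j)}{\Gamma(v-1,j)}=1+\mu+o(\mu).\tag{9}$$
In the same regime, a block with top level $v$ in a best $\mathcal L$-policy has size
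$$k\le1+(1+o(1))\frac{\beta}{\mu^2\ln\ell}.\tag{10}$$

*Proof.* Use blocks of size $j$, allowing a shorter last block. Then $\tau\le1+j^{-1}\int_0^\ell F\le1+1/(\mu j)$ and $\mathbb EZ\le\mu(j-1)\ln(e\ell)$. Taking $j=\lceil\mu^{-1}\sqrt{\beta/\ln(e\ell)}\rceil$ proves (8).

For (9), write
$$g(y)=\frac{N-1}{\ell}\int_{y-1}^{y}(x/\ell)^{N-2}dx,\qquad\phi(y-1)-\phi(v-j)=\int_{v-j}^{y-1}(1+\ln x)\,dx.$$
We have $F(v)\to1$ and $g(y)\sim\mu$, which gives the first estimate. Shifting a block up one level multiplies $F$ and $g$ by $1+\mu+o(\mu)$. It multiplies the last integral, when non-zero, by $1+O(1/\ell)=1+o(\mu)$. This gives the second estimate.

For (10), assume $k\ge2$ and cut at $v-1$ in state $(N,v)$. The result is another $\mathcal L$-policy, so (3) implies
$$\beta\ge\frac Nv\big(1-(1-1/v)^{N-1}\big)(k-1)\ln(v-1).\qquad\blacksquare$$

### B. Exact optimality

Define $c^*=15/\ln54\approx3.7604$. For integers $d\ge n\ge2$, put
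$$\psi(d,n)=(d-n)\ln n+\frac1n\sum_{j=1}^{n-1}\phi(j).$$

**Lemma 6.** We have $\psi(d,n)\le\binom d2/c^*$, with equality at $(d,n)=(5,3)$.

*Proof.* Since $(d-n)(d-n-1)\ge0$,
$$\psi(d,n)\le\Big(d-\frac{n+1}2\Big)\ln n\le\binom d2\frac{\ln n}{n}.$$
This settles $n\ge8$, because $(\ln8)/8<0.26<1/c^*$.

For fixed $n$, increasing $d$ by one changes $\binom d2/c^*-\psi(d,n)$ by $d/c^*-\ln n$. It therefore suffices to check $d=\lceil c^*\ln n\rceil$:

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $d$ | 3 | 5 | 6 | 7 | 7 | 8 |
| $\psi(d,n)$ | 0.693 | $\frac23\ln54$ | 3.943 | 5.264 | 4.838 | 6.092 |
| $\binom d2/c^*$ | 0.798 | $\frac23\ln54$ | 3.989 | 5.585 | 5.585 | 7.446 |

∎

**Theorem 1.** Let the sources be uniform and fix $0<\varepsilon<c^*$. For all sufficiently large $N$:

(a) If $L\le(c^*-\varepsilon)N\ln N$, then $\Delta(N,L)=0$. Moreover, for every $0<\lambda<1$ and $2\le\ell\le L$, every optimal quantizer at $(N,\ell)$ belongs to $\mathcal L(\ell)$.

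(b) If $L\ge(c^*+\varepsilon)N\ln N$, then $\Delta(N,L)>0$.

*Proof of (a).* Suppose there are counterexamples with $N\to\infty$. In each, fix the weight $\beta$ and take the smallest $\ell$ for which an optimal quantizer at $(N,\ell)$ has a coarse bin. Let $[\ell-k]$ be its bottom bin.

By Lemma 4, $\mu\to0$. The same lemma lets us pass to a subsequence on which $k$ and the sizes of all bins above the bottom are constant, and
$$\beta/\mu\to\theta\in[0,\infty),\qquad\mu\ln\ell\to\kappa\in\Big[\frac1{c^*-\varepsilon},\infty\Big).$$
We derive incompatible upper and lower bounds on $\theta$.

*Upper bound.* Let $(a,a+n]$ be a coarse bin and put $d=\ell-a\le k$. Expression (2) is non-negative. Dividing it by $n\mu^2$ and taking limits gives, by Lemma 6,
$$\theta\le\psi(d,n)\le\tbinom k2/c^*.\tag{11}$$

*Lower bound.* By minimality of $\ell$, the optimal continuation from $(N,\ell-k)$ is an $\mathcal L$-policy. Let its block sizes be $k_1,k_2,\dots$. Splitting all coarse bins in the first round gives the $\mathcal L$-policy $\pi$ with blocks $k,k_1,k_2,\dots$.

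Since $1-G(\ell-k)\le k\mu$, Lemma 2(a) shows that $\pi$ costs at most $J+A\mu^2$, where $A=k\phi(k)$. Thus no modification of $\pi$ can save more than $A\mu^2$.

Fix $q$. Repeated use of (10) shows that $k_1,\dots,k_q$ exist and are bounded. Pass to a further subsequence on which they are constant, and put
$$S=k_1+\dots+k_q\ge q,\qquad f(j)=\theta+\kappa\tbinom j2.$$
By (9), a block of fixed size $j$ within bounded distance of $\ell$ costs $\mu(f(j)+o(1))$.

First, move the initial block below the next $q$ blocks. It moves down $S$ levels, while each of those blocks moves up $k$ levels. By (9), the cost changes by $\mu^2[k\sum_{i\le q}f(k_i)-Sf(k)+o(1)]$. Hence
$$Sf(k)\le k\sum_{i\le q}f(k_i)+A.$$

Second, starting again from $\pi$, regroup the $S$ levels of those $q$ blocks into blocks of size $k-1$ and at most one shorter block. This cannot save an amount of order $\mu$. As $f$ is non-negative and non-decreasing,
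$$\sum_{i\le q}f(k_i)\le\Big(\frac S{k-1}+1\Big)f(k-1).$$

Combine the two inequalities, divide by $kS$, and let $q\to\infty$. The quantities $k,\theta,\kappa,A$ do not depend on $q$, so $f(k)/k\le f(k-1)/(k-1)$. This is equivalent to $\theta\ge\kappa\binom k2$. With (11) it gives $\kappa\le1/c^*$, a contradiction. ∎

*Proof of (b).* Consider any sequence with $N\to\infty$ and $L\ge(c^*+\varepsilon)N\ln N$, and take $\ell=L$. Then $\mu\to0$, and eventually $\mu\ln L\le1/(c^*+\varepsilon/2)$. Fix $\eta>0$ with $(1+\eta)c^*<c^*+\varepsilon/2$, and set
$$\beta=10(1+\eta)\mu^2\ln L.$$
Since $30/c^*=2\ln54$,
$$\limsup\,3\beta/\mu<2\ln54.\tag{12}$$

In units of $\mu^2\ln L$, a block of fixed size $j$ near the top costs $10(1+\eta)+\binom j2+o(1)$. The limiting cost per level is $4+2\eta$ for $j=5$, and at least $4+2.5\eta$ for $j\le4$.

Fix an integer $q>20+40/\eta$. Suppose the first $q$ blocks of a best $\mathcal L$-policy all have size at most four, and cover $S\ge q$ levels. Regrouping them into blocks of five and a remainder lowers the cost for large $N$, because
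$$(S+5)(4+2\eta)<S(4+2.5\eta).$$
So one of the first $q$ blocks has size $k\ge5$. Let $(m,m+k]$ be the first such block. By (10), $k=O(1)$.

Merge its lowest three levels into one bin $I$. If $M\in I$ and only one user is active, use $(1,1,1)$ next. If several users are active, use $(2,1)$ and then, if needed, $(1,1)$. The added delay is at most
$$\mathbb P(M\in I)+\mathbb P(\text{two or more users lie in }I)\le3\mu+O(\mu^2).$$
When $M$ lies in this block, a non-maximizer in $I$ now ends with the bin $I\cap[M-1]$ in place of a singleton. The rate therefore falls by at least
$$\mu\big[g(m+3)\phi(2)+(g(m+4)+g(m+5))\phi(3)\big]=(2\ln54+o(1))\mu^2.$$
By (12), the cost strictly decreases. ∎

*Remark.* Keeping the factor $1+\ln L$ from $\phi'$ in (7) suggests the finite-size estimate $L\approx c^*N(1+\ln L)$. At $N=2$ its relevant root is about $34.05$, which agrees with the transition between $34$ and $35$ computed in [1]. This is only a consistency check, since Theorem 1 is asymptotic.

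### C. Absolute and relative gaps

**Theorem 2.** Let the sources be uniform, let $N\to\infty$ with any $L=L(N)\ge2$, and put $\rho=\max\{0,\ln(L/N)\}$. Then
$$\Delta(N,L)\to0\iff\rho=o(\sqrt{\ln N}),\qquad\qquad\delta(N,L)\to0\iff\rho=o(\ln N).$$

*Proof of sufficiency.* By Proposition 1(a), we may assume $L>N$. Under either condition Lemma 3 applies. Take an optimal policy. Since $\tau\ge1$, (8) gives $\mathbb EZ\le2\sqrt{\beta\ln(eL)}$.

Follow the sequence of states reached while every user reports the bottom bin, and split every coarse bin used in those states. The result is an $\mathcal L$-policy with no greater delay. A final bin changes only for a non-maximizer who reported one of these coarse bins $(a,b]$.

By Lemma 3, such a user's summand in $Z$ grows by at most $\ln(4L/N)$. That summand was already at least $\ln(a/(b-a))\ge\ln(N/4-1)$. Therefore
$$J_{\mathcal L}-J\le2r\sqrt{\beta\ln(eL)},\qquad r=\frac{\ln(4L/N)}{\ln(N/4-1)}.$$
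Divide by $\beta+\ln2\ge2\sqrt{\beta\ln2}$ for the absolute gap, and by $J\ge\beta+\ln L\ge2\sqrt{\beta\ln L}$ for the relative gap. This gives
$$\Delta=O\!\left(\frac{1+\rho}{\sqrt{\ln N}}\right),\qquad\delta=O\!\left(\frac{1+\rho}{\ln N}\right).$$

*Proof of necessity.* Take $\ell=L$ and $\Lambda=\ln L$. Suppose $\rho\ge\gamma\sqrt{\ln N}$ along a subsequence, for some fixed $\gamma>0$. Then $\rho\to\infty$, and $\rho^2/\Lambda=\rho^2/(\rho+\ln N)$ is bounded away from zero. Set
$$T=10^{-3}\rho/\Lambda,\qquad\beta=T^2\Lambda=10^{-3}T\rho=10^{-6}\rho^2/\Lambda.$$
We show that, for large $N$,
$$J_{\mathcal L}-J\ge\beta/5.\tag{13}$$

By (8), a best $\mathcal L$-policy has $\mathbb EZ+\beta\tau\le\beta+3T\Lambda$. Thus $\mathbb EZ\le0.003\Lambda$ and $\tau\le4/T$.

Let $W$ consist of the top $w=\lfloor L/N\rfloor$ levels, so that $\mu w\to1$. For $y\in W$ and large $N$, we have $F(y)\ge1/3$ and $g(y)\ge\mu/3$. Each block meeting $W$ contributes at least $1/3$ to $\tau$, so there are at most $12/T$ such blocks.

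By (7), a block with $j\ge w/2$ levels in $W$ would contribute at least
$$\frac{\mu^2}{3}\binom j2\ln(L/2)\ge\Big(\frac1{24}-o(1)\Big)\Lambda$$
to $\mathbb EZ$, which is too much. Only one block can cross the lower edge of $W$, so the blocks contained in $W$ cover at least $w/2$ levels. Call such a block *long* if its size is at least $wT/48$. The others cover at most $w/4$ levels, so the long blocks cover at least $w/4$.

In each long block $(m,m+k]$, merge the lowest $n=\lfloor k/2\rfloor$ levels into one bin. If $M$ falls in that bin, finish with one round of singletons. This adds at most $\mu n$ to the delay. It reduces the rate by
$$\mu\phi(n)\,\big(G(m+k)-G(m+n)\big)\ge\mu n\,\frac{\mu k}{6}\ln n.$$
Since $T=\Omega(1/\rho)$ and $\ln w=\rho+o(1)$, we have $\ln n\ge(1-o(1))\rho$. The net saving from this block is therefore at least
$$\mu n\Big[(1-o(1))\frac{T\rho}{288}-\beta\Big]\ge2\mu n\beta.$$
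Each modification matters only when $M$ lies in its own block, so the savings add. The sum of $\mu n$ over the long blocks is at least $1/8-o(1)$. This proves (13).

If $\rho\ne o(\sqrt{\ln N})$, such a subsequence exists. Along it $\beta$ is bounded away from zero, and hence so is $\Delta\ge\beta/(5(\beta+\ln2))$.

If $\rho\ne o(\ln N)$, choose the subsequence so that $\rho/\Lambda$ is bounded away from zero. Lemma 1 and (8) give $J\le J_{\mathcal L}=O(\Lambda)$. Then (13) yields $\delta=\Omega(\beta/\Lambda)=\Omega((\rho/\Lambda)^2)$, which does not tend to zero. ∎

## VI. Conclusion

For uniform sources and homogeneous interval quantizers, extended max search attains the optimal weighted cost for every weight up to $L\sim(15/\ln54)N\ln N$. Just beyond this threshold, it is beaten at some weight by merging three levels into one bin. The absolute and relative losses stay negligible over the larger ranges given in Theorem 2.

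Our results concern the max under the stopping rule of [1]. They do not cover computing the arg max alone, or protocols in which users have different quantizers. The corresponding thresholds for those problems, and for non-uniform sources on growing alphabets, remain to be determined.
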